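# The Complexity of Single-item Capacitated Economic Lot Sizing with Divisible Production and Nonlinear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Capacitated Economic Lot Size problem with integer demands and capacities, real production quantities and nonlinear holding costs. Let $n$ be the number of periods and $D$ the total demand. If production is restricted to multiples of $1/N$ and costs a set-up charge plus a linear term, the algorithm of Shaw and Wagelmans takes $O(nDN)$ time for arbitrary holding costs. We determine what happens when this restriction is removed.

For piecewise linear production costs and piecewise quadratic holding costs with integer breakpoints, we give an exact algorithm whose running time is $(n+D)^{O(\log n)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(\log n)$, even for set-up costs, linear unit costs and convex quadratic holding costs. Under the Strong Exponential Time Hypothesis, the linear dependence on $N$ is essentially optimal for the same costs.

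For general convex holding costs, exponentially many cost evaluations are needed even when all capacities are 1 or 2 and all demands are at most 2. This case is NP-hard for a simple closed-form class of cost functions, which is polynomially solvable when the capacities are equal. All lower bounds concern exact solution and use time-varying costs with large coefficients.

**Key words:** Economic lot sizing, nonlinear holding costs, dynamic programming, computational complexity.

## 1 Introduction

In the Capacitated Economic Lot Size problem, known demands for one product must be met over $n$ periods at minimum production and holding cost, subject to a production limit in each period. The problem is NP-hard. It is nevertheless regarded as tractable when demands and capacities are small integers, because dynamic programming over the inventory levels then takes polynomial time.

Florian *et al.* (1980) gave such a dynamic program. Shaw and Wagelmans (1998) reduced its running time to $O(n^2\bar q\bar d)$ for piecewise linear production costs and general holding costs, where $\bar q$ is the average number of pieces and $\bar d$ the average demand. Their model has real production variables, whereas their recursion visits integer inventory levels. The two agree when the holding costs are concave, or piecewise linear with integer breakpoints.

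They do not agree in general. Take two periods with capacity 1, demands 0 and 1, unit costs 0 and 1, and holding cost $s^2$. Every integer plan costs 1, but producing $1/2$ in each period costs $3/4$. The natural remedy is to measure the product in a unit that is $N$ times smaller, which multiplies the running time by $N$.

Shaw and Wagelmans point out this sensitivity to scaling. They found the method of Chen *et al.* (1994) to be much less affected by it, but that method needs piecewise linear holding costs, and they describe the two methods as complementary. This raises the question studied here: *can one algorithm handle nonlinear holding costs and be insensitive to the unit of measurement?* Convex costs are the main case of interest. They include the quadratic costs of Holt *et al.* (1960) and the expected inventory costs of stochastic models such as that of Sox (1997).

Earlier work suggests a positive answer. Without set-up costs the problem is convex (Veinott 1964), and the dependence on $N$ is logarithmic (Hochbaum and Shanthikumar 1990). With set-up costs and concave holding costs, the problem is polynomially solvable for constant capacities (Florian and Klein 1971), for a fixed number of stationary breakpoints (Koca *et al.* 2014), and for capacities of bounded additive dimension (Mehiri *et al.* 2026). The classical hardness proofs, and the sharp bound for Subset Sum of Abboud *et al.* (2022), rely on large quantities. They give no obstacle when the total demand $D$ is small.

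We show that the answer is negative, and we give matching algorithms.

1. For piecewise linear production costs and piecewise quadratic holding costs with integer breakpoints, the problem with real production can be solved in $(n+D)^{O(\log n)}$ time, up to a polynomial in the input length (Theorem 1).
2. Under the Exponential Time Hypothesis this exponent has the right order, already for convex quadratic holding costs. Under the Strong Exponential Time Hypothesis, the factor $N$ cannot be improved to $N^{1-\varepsilon}$, even if any polynomial in $n$, $D$ and the input length is allowed (Theorem 2).
3. For general convex holding costs, capacities 1 and 2 already force exponentially many cost evaluations. For piecewise linear convex costs whose breakpoints are given as arithmetic progressions, this case is NP-hard (Theorem 3). With equal capacities the same costs admit a polynomial algorithm (Theorem 4).

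Parts of our analysis come from the theory of parametric shortest paths. The halving argument in Section 3.1 is due to Gusfield (1980), and Nikolova *et al.* (2006) used the resulting bound to optimize a nonlinear path objective. Carstensen (1983) and Mulmuley and Shah (2001) built networks with $n^{\Omega(\log n)}$ breakpoints; see also Gajjar and Radhakrishnan (2019). The recursion in Section 4.3 follows the pattern of Mulmuley and Shah. A count of breakpoints is not a hardness proof, however, so we choose the lengths to make the relevant paths touch one parabola exactly. The step that connects this to lot sizing is in Section 4.2: a single inventory can simulate any acyclic network, while its fractional part plays the role of the parameter.

Our lower bounds concern exact solution. They do not conflict with approximation schemes such as that of Van Hoesel and Wagelmans (2001), nor with the correctness of the Shaw–Wagelmans algorithm for integer production.

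Section 2 defines the models and Section 3 gives the algorithm. Section 4 proves the lower bounds for quadratic costs. Section 5 treats general convex costs, and Section 6 concludes.

## 2 Problem Description

We consider the problem

$$
(CELS)\qquad
\begin{array}{lll}
\min & \sum_{t=1}^n \big(\bar p_t(x_t)+h_t(s_t)\big) & \\
\text{s.t.} & s_t=s_{t-1}+x_t-d_t & t=1,\dots,n\\
& 0\le x_t\le c_t & t=1,\dots,n\\
& s_0=s_n=0. &
\end{array}
$$

The demands $d_t$ and capacities $c_t$ are nonnegative integers. The production levels $x_t$ and inventories $s_t$ are real. We write $D=\sum_t d_t$ and let $L$ be the binary length of the input. We assume that $n\ge2$, that $D\ge1$, and that a plan of finite cost exists.

In the *basic model* we require $s_t\ge0$, and

$$
\bar p_t(0)=0,\qquad \bar p_t(x)=f_t+p_tx\quad(x>0),
$$

with $f_t,p_t\ge 0$. The *basic quadratic model* has in addition $h_t(s)=a_ts^2+b_ts$, where $a_t,b_t,f_t,p_t$ are nonnegative integers. The largest of these coefficients is denoted by $A$.

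The *grid problem* $(CELS_N)$ has the extra requirement that every $x_t$ is a multiple of $1/N$. It is the usual integer problem, expressed in a smaller unit. For the basic model, Shaw and Wagelmans solve it with $O(nDN)$ operations.

We use two standard hypotheses (Impagliazzo and Paturi 2001). The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$. The Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, satisfiability of CNF formulas cannot be decided in time $2^{(1-\varepsilon)m}$ times a polynomial in the formula length.

Finally, $y^+=\max\{y,0\}$, and $[\mathcal E]$ equals 1 if the statement $\mathcal E$ holds and 0 otherwise.

## 3 A Dynamic Programming Procedure for Divisible Production

In this section $\bar p_t$ and $h_t$ are lower semicontinuous and are given piece by piece with rational coefficients. Between two consecutive integers, $\bar p_t$ is affine or identically $+\infty$, and $h_t$ is a polynomial of degree at most two or identically $+\infty$. We put $\bar p_t=+\infty$ outside $[0,c_t]$. Convexity is not required. Backlogging and integer inventory bounds can be expressed through $h_t$.

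We will compute a finite set that contains the fractional parts of all inventories of some optimal plan.

### 3.1 The Recursion Formulas

Every feasible inventory lies in $[-D,D]$. Let $V=\{-D,\dots,D-1\}$. For $1\le k\le l<n$ and a sequence $v=(v_k,\dots,v_l)$ in $V$, define

$$
g_v(\theta)=\sum_{t=k}^{l}h_t(v_t+\theta)+\sum_{t=k+1}^{l}\bar p_t(v_t-v_{t-1}+d_t),\qquad 0<\theta<1 .
$$

This function is a polynomial of degree at most two or is identically $+\infty$. Let $G_{kl}^{uw}$ be the pointwise minimum of the $g_v$ with $v_k=u$ and $v_l=w$. For $k<l$ and $m=\lfloor (k+l)/2\rfloor$,

$$
G_{kl}^{uw}(\theta)=\min_{y,z\in V}\big\{G_{km}^{uy}(\theta)+\bar p_{m+1}(z-y+d_{m+1})+G_{m+1,l}^{zw}(\theta)\big\}. \tag{1}
$$

Suppose that each function $G$ on the right has at most $K$ pieces. There are $Y=4D^2$ terms, and their breakpoints divide $(0,1)$ into at most $2YK$ intervals. On each interval we take the minimum of at most $Y$ quadratic polynomials. This minimum has fewer than $2Y$ pieces, since two distinct quadratics meet at most twice. Hence the left side has at most $64D^4K$ pieces.

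It follows that every $G_{kl}^{uw}$ has at most $(64D^4)^{\lceil\log_2 n\rceil}$ pieces. Each piece is one of the polynomials $g_v$, and each breakpoint is a root of the difference of two of them. Such roots can be compared exactly in polynomial time. Thus (1) can be evaluated in time polynomial in $L$, $D$ and the number of pieces.

### 3.2 The Candidate Inventory Levels

Consider all polynomials

$$
\psi(\theta)=g(\theta)+(\pi-\pi')\theta, \tag{2}
$$

where $g$ is a piece of some $G_{kl}^{uw}$, $\pi$ is a slope of $\bar p_k$, and $\pi'$ is a slope of $\bar p_{l+1}$. Let $\Theta$ consist of 0 and of all points of $(0,1)$ that minimize a strictly convex polynomial of this form.

**Lemma 1** *Some optimal plan has all its inventories in $\mathbb Z+\Theta$.*

**Proof.** An optimal plan exists by compactness and lower semicontinuity. Choose one in which as few as possible of the numbers $x_t$ and $s_t$ are non-integer.

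Let $[k,l]$ be a maximal interval of periods whose inventories have the same fractional part $\theta\ne0$. Then $x_k$ and $x_{l+1}$ are not integers. Put $v_t=s_t-\theta$ and $G=G_{kl}^{v_kv_l}$. Optimality gives $g_v(\theta)=G(\theta)$.

Since $G$ is continuous, one of its pieces $g=g_{v'}$ satisfies $g(\theta)=G(\theta)$. Replace $v$ by $v'$. This changes neither the cost nor the number of non-integer values.

Now shift $s_k,\dots,s_l$ by a common amount. Until $x_k$, $x_{l+1}$ or these inventories reach an integer, the cost is a constant plus a polynomial $\psi$ of the form (2). If $\psi$ were constant, we could shift until an integer is reached. By lower semicontinuity the plan would remain optimal, contradicting its choice. So $\psi$ is non-constant and has a local minimum at $\theta$. It is therefore strictly convex, and $\theta\in\Theta$. $\square$

### 3.3 The Algorithm

The algorithm evaluates (1) and forms $\Theta$. It then solves the ordinary lot sizing recursion over the inventory levels in $(\mathbb Z+\Theta)\cap[-D,D]$. All these levels are rational numbers of polynomial length.

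In the basic quadratic model there is a second bound on the number of pieces. For fixed $k$ and $l$, all finite $g_v$ have the same leading coefficient. Their linear coefficients $\sum_t(2a_tv_t+b_t)$ take at most $1+nD\max_t a_t$ values, and each value accounts for at most one piece. We have proved the following.

**Theorem 1** *With lower semicontinuous, piecewise linear production costs and piecewise quadratic holding costs, all with integer breakpoints, (CELS) can be solved in $(n+D)^{O(\log n)}L^{O(1)}$ time. For the basic quadratic model, the running time is also polynomial in $D$, $L$ and $\max_ta_t$.*

## 4 Lower Bounds for Quadratic Holding Costs

We first force all-or-nothing production. We then use it to simulate a network, and finally construct a network that encodes a formula.

### 4.1 All-or-Nothing Production

An *auxiliary problem* has periods $1,\dots,n_0$, initial inventory 0, constraints $s_t\ge0$, and no condition on the final inventory.

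- Period 1 produces any amount $\theta\in[0,c_1]$ at cost $p\theta$.
- Each period $t\ge2$ produces either nothing, at no cost, or exactly $c_t\ge1$, at cost $\varphi_t$.

The numbers $p$ and $\varphi_t$ may be negative. The holding costs are finite, convex and nondecreasing.

Choose an integer $E\ge\sum_tc_t$. Choose an integer $\Gamma$ that is at least $|p|$, at least every $|\varphi_t|$, and at least the sum over $t$ of the largest slope of $h_t$ on $[0,E]$. Form an instance of the basic model as follows.

- Period 1 has no set-up cost and unit cost $p+\Gamma$.
- Period $t\in\{2,\dots,n_0\}$ has set-up cost $\varphi_t+\Gamma c_t$ and unit cost 0.
- There are $E$ further periods with demand 1, capacity 1, unit cost $\Gamma$ and no other costs.

**Lemma 2** *The optimal value of this instance is $\Gamma D$ plus that of the auxiliary problem.*

**Proof.** A plan for the first $n_0$ periods leaves at most $E$ units in stock. If its inventories are nonnegative, it can therefore be completed. Since total production is $D$, the complete plan costs

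$$
\Gamma D+px_1+\sum_{2\le t\le n_0:\ x_t>0}\big(\varphi_t+\Gamma(c_t-x_t)\big)+\sum_{t\le n_0}h_t(s_t).
$$

Raising a positive $x_t$ to $c_t$, for $2\le t\le n_0$, lowers the first sum by $\Gamma(c_t-x_t)$. It raises the second sum by at most that amount. So some optimal plan is all-or-nothing in these periods. For such a plan the formula gives the claim. $\square$

### 4.2 Simulating a Network by One Inventory

Consider a network with nodes $0,\dots,\nu$ and no parallel arcs. Every arc leads to a higher-numbered node, and there is a path from 0 to $\nu$. Each node $u\ge1$ has *length* $\alpha_u+\beta_u\theta$, with $|\alpha_u|\le1$. Let $\sigma$ be an integer with $\frac12\sum_u|\beta_u|\le\sigma\le\nu$. We want to compute

$$
Z=\min_{0\le\theta\le1/2}\ \min_{P}\Big\{\sigma\theta^2+\sum_{u\in P\setminus\{0\}}(\alpha_u+\beta_u\theta)\Big\}, \tag{3}
$$

where $P$ ranges over the paths from 0 to $\nu$.

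**Lemma 3** *One can construct in polynomial time an auxiliary problem with quadratic holding costs whose optimal value is $Z$ plus a known constant. Its number of periods, demands, capacities and absolute cost coefficients are $\nu^{O(1)}$. Every minimizer $\theta$ in (3) is the first production level of an optimal plan.*

**Proof.** Period 1 has demand 0 and capacity $1/2$. All later demands and capacities will be integers. Hence $s_t-\theta$ is always a nonnegative integer, which we call the *level*.

*Codes.* Give node $u$ the code $\gamma(u)=u+(\nu+1)u^2$, and put $M=2\gamma(\nu)+1$. For $u'<u$, division of $\gamma(u)-\gamma(u')$ by $\nu+1$ has remainder $u-u'$ and quotient $u^2-u'^2$. A difference of two codes therefore determines both nodes.

*Scans.* A scan consists of $M$ periods, numbered $1,\dots,M$, each with demand 1 and capacity $M$. If it is entered at level $v$, the level after its period $t$ is congruent to $v-t$ modulo $M$. That level is thus at least

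$$
\ell_t(v)=(v-t)\bmod M .
$$

So the levels in a scan sum to at least $M(M-1)/2$. Call the scan *tight* if equality holds. A tight scan entered at level $v<M$ has levels $\ell_t(v)$. It produces only in period $v+1$ and ends at level $v$.

A scan for node $u$ has the following costs. Put $z=\gamma(u)$ and $\eta=\beta_u/(2M)$. Period $t$ has holding cost $a_ts^2+\Lambda s$, where $\Lambda$ is chosen below and

$$
a_z=|\eta|-\eta,\qquad a_{z+1}=|\eta|+\eta,\qquad a_t=|\eta|\ \text{ otherwise}.
$$

Since $\ell_{z+1}(v)-\ell_z(v)=M[v=z]-1$ for $0\le v<M$, we have

$$
\sum_{t=1}^M a_t(\ell_t(v)+\theta)^2=\tfrac12|\beta_u|\theta^2+\lambda_u\theta+[v=z]\beta_u\theta+\kappa(v), \tag{4}
$$

where $\lambda_u=|\eta|M(M-1)-2\eta$ and $\kappa(v)=\sum_ta_t\ell_t(v)^2$. The production charges are

$$
\varphi_{v+1}=[v=z]\alpha_u-\kappa(v)+\Lambda\,[v\text{ is not allowed}],\qquad 0\le v<M. \tag{5}
$$

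The allowed levels are the codes. The exception is the scan for node $\nu$, where only $\gamma(\nu)$ is allowed. A *checking scan* has holding cost $\Lambda s$ in each period and charges $\varphi_{v+1}=\Lambda[v\text{ is not a code}]$.

*The horizon.* After period 1, do the following for $u=1,\dots,\nu$.

1. For each arc $(u',u)$, append a *move period* followed by a checking scan. The move period has demand 0, capacity $\gamma(u)-\gamma(u')$ and no costs.
2. Append the scan for node $u$.

Let $S$ be the total number of scans. In period 1 set

$$
h_1(s)=\Big(\sigma-\tfrac12\sum_u|\beta_u|\Big)s^2,\qquad p=-\Lambda MS-\sum_u\lambda_u .
$$

*Correctness.* In any plan, the terms containing $\Lambda$ add up to $\Lambda SM(M-1)/2+\Lambda e$, where $e$ is a nonnegative integer. We have $e=0$ exactly when all scans are tight and no charge for a level that is not allowed is paid. The remaining terms are bounded in absolute value by an integer $R=\nu^{O(1)}$ that does not depend on $\Lambda$. Take $\Lambda=2R+1$. Then every plan with $e=0$ is cheaper than every plan with $e>0$.

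Consider a plan with $e=0$. It starts at level $\gamma(0)=0$. Inductively, each scan is entered at a code, or at a code plus one difference of codes, and hence below $M$. The scan preserves this level and verifies that it is a code. Since differences of codes are distinct, the move period of arc $(u',u)$ can be used only at level $\gamma(u')$.

The moves used therefore form a path from 0 to $\nu$. The scan for $u$ is entered at level $\gamma(u)$ exactly when this path visits $u$. Conversely, every path and every $\theta\in[0,1/2]$ give a plan with $e=0$. By (4) and (5), its cost is $\Lambda SM(M-1)/2$ plus the expression in (3). $\square$

### 4.3 The Central Issue

We need a small network for which the objective in (3) vanishes at many values of $\theta$, and whose paths reveal the digits of those values. In this subsection lengths are placed on arcs.

Fix integers $k\ge1$ and $B\ge2$, and sets $R_1,\dots,R_k\subseteq\{0,\dots,B-1\}$. Put

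$$
W=kB,\qquad Q=32W,\qquad \delta_l=Q^{-l-2}.
$$

The *value* of a digit vector $(r_1,\dots,r_l)$ is $\xi=\sum_{j\le l}\delta_jr_j$. It lies in $[0,1/2]$. Distinct vectors of length $l$ have values at least $\delta_l$ apart.

We define layered networks $U_l(\tau)$ that depend on a parameter $\tau$. Every layer has positions $0,\dots,W$, and arcs that would leave this range are omitted. The network $U_0(\tau)$ has two layers and arcs $i\to i$ of length $-\tau i\theta$. For $l\ge1$ and $\delta=\delta_l$, the network $U_l(\tau)$ consists of five parts in series:

1. $U_{l-1}(3\tau-3\delta)$, with all lengths divided by 3;
2. arcs $i\to i+r$ of length $\frac12\delta^2r^2+\tau\delta ir$, for $r\in R_l$;
3. $U_{l-1}(6\delta)$, with all lengths divided by 3;
4. arcs $i\to i-r'$ of length $\frac12\delta^2r'^2$, for $r'\in R_l$;
5. $U_{l-1}(-3\delta)$, with all lengths divided by 3.

The *weight* of a path from the first to the last layer is $\theta^2$ plus its length. It equals the average weight of the three subpaths plus the lengths of the two linking arcs.

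Every path of $U_0$ is called *regular*, with the empty digit vector. A path of $U_l$ is regular if its three subpaths are regular with the same digit vector and $r=r'$. Its digit vector is obtained by appending $r$. Every vector in $R_1\times\dots\times R_k$ belongs to a regular path of $U_k$ that starts at position 0, because such a path never exceeds position $kB$.

**Lemma 4** *Let $|\tau|\le6\delta_{l+1}$ and let $\theta$ be real. A regular path of $U_l(\tau)$ with value $\xi$ that starts at position $i$ ends at position $i$ and has weight $(\theta-\xi)^2-\tau i(\theta-\xi)$. Every other path has weight at least $\delta_l^2/16$.*

**Proof.** The case $l=0$ is immediate. For $l\ge1$, the three parameters passed to $U_{l-1}$ have absolute value at most $6\delta$, so induction applies. In particular, a regular subpath with value $\xi$ has weight at least

$$
\tfrac12(\theta-\xi)^2-18W^2\delta^2 .
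$$

The two linking arcs have total length at least $-W^2\delta^2$.

Suppose first that some subpath is not regular, or that two regular subpaths have different values $\xi$ and $\xi'$. In the first case, that subpath has weight at least $\delta_{l-1}^2/16$. In the second case, $\frac12(\theta-\xi)^2+\frac12(\theta-\xi')^2\ge\delta_{l-1}^2/4$. Either way, the whole path has weight at least

$$
\frac{\delta_{l-1}^2}{48}-19W^2\delta^2=\Big(\frac{1024}{48}-19\Big)W^2\delta^2\ge\frac{\delta^2}{16}.
$$

Otherwise all three subpaths are regular with the same value $\xi$. They start at positions $i$, $i+r$ and $i+r-r'$. We have

$$
(\tau-\delta)i+2\delta(i+r)-\delta(i+r-r')=\tau i+\delta r+\delta r' .
$$

With $y=\theta-\xi-\delta r$ and $y'=\theta-\xi-\delta r'$, the weight is therefore

$$
(\theta-\xi)^2-(\theta-\xi)(\tau i+\delta r+\delta r')+\tfrac12\delta^2(r^2+r'^2)+\tau\delta ir
=\tfrac12y^2+\tfrac12y'^2-\tau iy .
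$$

If $r=r'$, this is the asserted formula, and the path ends at $i$. If $r\ne r'$, then $|y-y'|\ge\delta$. The weight is then at least

$$
\tfrac14(y^2+y'^2)-\tau^2W^2\ \ge\ \frac{\delta^2}{8}-\frac{36\,\delta^2}{1024}\ \ge\ \frac{\delta^2}{16}. \qquad\square
$$

Thus every path of $U_k(0)$ has nonnegative weight. The weight is zero exactly when the path is regular and $\theta$ equals its value.

### 4.4 The Reduction

Take a CNF formula with $m$ variables and $\sigma$ nonempty clauses. Divide the variables into $k$ groups of size $\lceil m/k\rceil$, adding unused variables if necessary. Put $B=2^{\lceil m/k\rceil}$. A digit vector now represents a truth assignment, with one digit for each group.

For each clause, place $k$ copies of $U_k(0)$ in parallel. Each copy is entered at position 0 and left from any position, by arcs of length zero. In copy $l$, let $R_l$ consist of the assignments to group $l$ that satisfy the clause, and leave the other digits unrestricted. Connect the $\sigma$ clause networks in series.

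For a path through the resulting network, $\sigma\theta^2$ plus its length is the sum of $\sigma$ nonnegative weights. The sum vanishes exactly when all $\sigma$ subpaths are regular with value $\theta$. They then have the same digit vector, and this vector satisfies every clause. Conversely, a satisfying assignment gives such a path. Hence $Z\ge0$, with equality if and only if the formula is satisfiable. In that case a minimizing $\theta$ is a multiple of $\delta_k$.

Subdivide each arc and give its length to the new node. The network then has $\nu=(3^kB\sigma)^{O(1)}$ nodes, and $|\alpha_u|\le1$ and $\sigma\le\nu$. Only the arcs of $U_0$ depend on $\theta$. Each copy of $U_k(0)$ contains $3^k(W+1)$ of them, and each has absolute slope at most $6\delta_1W/3^k$. So

$$
\sum_u|\beta_u|\le12\sigma kW^2\delta_1\le\sigma,
$$

and Lemma 3 applies. We then apply Lemma 2, and halve the unit of measurement so that $c_1$ becomes an integer.

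All network coefficients are multiples of $1/\Delta$, where $\Delta=2\cdot3^kQ^{2k+4}$. Multiplying all costs by $8M\Delta$ makes them integers. We obtain an instance of the basic quadratic model with

$$
3^k\le n,\qquad n+D+L=(3^kB\sigma)^{O(1)},\qquad A\le(3^kB\sigma)^{O(1)}Q^{2k+4}, \tag{6}
$$

where the exponents are absolute constants. Its optimal value equals a known threshold if the formula is satisfiable and exceeds it otherwise. The same holds for $(CELS_N)$ with $N=Q^{k+2}$, because the plan belonging to a satisfying assignment lies on that grid.

**Theorem 2** *The following statements hold for the basic quadratic model.*

*(a) Unless ETH fails, (CELS) cannot be solved in time $(n+D)^{o(\log n)}A^{o(1)}L^{O(1)}$. This holds even if all cost coefficients have $O(\log^2n)$ bits.*

*(b) Unless SETH fails, there is no $\varepsilon>0$ for which $(CELS_N)$ can be solved in time $N^{1-\varepsilon}(n+D+L)^{O(1)}$.*

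**Proof.** (a) Start from a 3-CNF formula without repeated clauses, so that $\sigma=O(m^3)$. Take $k=\lceil\sqrt m\,\rceil$. By (6),

$$
\log n=\Theta(\sqrt m),\qquad \log(n+D+L)=O(\sqrt m),\qquad \log A=O(m).
$$

The stated running time would be $2^{o(m)}$.

(b) Take $k$ constant. Then $N=O(2^{m(1+2/k)})$. For some constant $C$ independent of $k$, the stated running time would be at most

$$
2^{\,m\left((1-\varepsilon)(1+2/k)+C/k\right)}
$$

times a polynomial in the formula length. For large $k$, the coefficient of $m$ is less than 1. $\square$

Part (a) shows that the exponent in the first bound of Theorem 1 has the right order. It also shows that the dependence on the cost coefficients in the second bound cannot be made subpolynomial. Part (b) is specific to nonlinear costs: with linear holding costs an integer optimal plan exists, so $N$ is irrelevant.

## 5 Extensions to General Convex Holding Costs

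We now allow arbitrary convex holding costs, accessed through their values. We also consider a class with a short description. A *tariff* is a function

$$
s\mapsto\kappa\sum_{i=0}^{J-1}(s-o-i\omega)^+,
$$

where the nonnegative rationals $\kappa,o,\omega$ and the integer $J$ are given in binary. Its marginal cost rises by $\kappa$ at equally spaced inventory levels. A tariff can be evaluated in polynomial time by summing an arithmetic progression.

### 5.1 Two Capacities

Let $N=2^K$, and let $\Psi$ be an integer-valued function on $\{0,\dots,N\}$ that attains its minimum at some point $j\le N/2$. Write $\Psi''(j)=\Psi(j+1)-2\Psi(j)+\Psi(j-1)$, and suppose that $\Psi''\ge-\mu$ for some $\mu>0$. We construct an auxiliary problem with optimal value $\min\Psi-\Psi(0)$.

Put $\rho_j(\theta)=(N\theta-j)^+$. All sums over $j$ below range over $0<j<N$. The linear interpolation of the points $(j/N,\Psi(j))$ is

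$$
\hat\Psi(\theta)=\Psi(0)+(\Psi(1)-\Psi(0))N\theta+\sum_j\Psi''(j)\rho_j(\theta). \tag{7}
$$

Adding $\mu\sum_j\rho_j$ makes this function convex. We cancel the added term with only $K$ production decisions. The identity we use is related to the sawtooth expansion of the square function in Yarotsky (2017).

For $i=0,\dots,K-1$ and $e=2^i$, define the tariffs

$$
u_i=2\sum_{j\equiv0\ (\mathrm{mod}\ 4e)}\rho_j,\qquad \bar u_i=2\sum_{j\equiv2e\ (\mathrm{mod}\ 4e)}\rho_j ,
$$

and let

$$
m_i(\theta)=\min\{N\theta+u_i(\theta),\ e+\bar u_i(\theta)\},\qquad 0\le\theta\le1.
$$

As a function of $N\theta$, the difference of the two arguments zigzags between $-e$ and $e$ with slopes $\pm1$. It vanishes at the odd multiples of $e$. The slope of the minimum therefore falls by 1 at every odd multiple of $e$. At every positive even multiple, the smaller argument is the one that bends, so the slope rises by 2. If $2^{v(j)}$ is the largest power of 2 dividing $j$, this says

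$$
m_i(\theta)=N\theta-\sum_{v(j)=i}\rho_j(\theta)+2\sum_{v(j)>i}\rho_j(\theta).
$$

Since $-3^v+2\sum_{i<v}3^i=-1$, we obtain

$$
\sum_{i=0}^{K-1}3^im_i(\theta)=\tfrac12(3^K-1)N\theta-\sum_j\rho_j(\theta). \tag{8}
$$

Now put

$$
p=N(\Psi(1)-\Psi(0))-\tfrac12\mu N(3^K-1),\qquad w(s)=(2|p|+1)(s-\tfrac12)^+ .
$$

Period 1 has capacity 1, demand 0, unit cost $p$ and holding cost

$$
h_1=w+\sum_j(\Psi''(j)+\mu)\rho_j .
$$

For each $i=0,\dots,K-1$, we append the following three periods.

| capacity | demand | production charge | holding cost |
|---|---|---|---|
| 1 | 0 | 0 | $\mu3^i\big(N(s-1)^++u_i(s-1)\big)$ |
| 2 | 0 | $\mu3^i2^i$ | $\mu3^i\,\bar u_i(s-2)$ |
| 1 | 2 | 0 | $w(s)$ |

All holding costs are convex and nondecreasing.

The inventories after period 1 and after each triple are nonnegative and congruent modulo 1. If they are not all equal, one of them is at least 1. The corresponding term $w$ then exceeds $|p|$. Since every cost other than $p\theta$ is nonnegative, the plan has positive cost.

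If they all equal $\theta$, each triple produces $(1,0,1)$ or $(0,2,0)$. Its first two inventories are then $(\theta+1,\theta+1)$ or $(\theta,\theta+2)$. The cheaper choice costs $\mu3^im_i(\theta)+w(\theta)$. By (7) and (8), the total cost is

$$
\hat\Psi(\theta)-\Psi(0)+(K+1)w(\theta).
$$

The minimum of this expression is $\min\Psi-\Psi(0)\le0$, as required. Lemma 2, with $E=4K+1$, turns the auxiliary problem into an instance of the basic model with $n=7K+2$ periods.

**Theorem 3** *Consider the basic model with capacities in $\{1,2\}$, demands in $\{0,1,2\}$ and convex nondecreasing holding costs.*

*(a) Let $n=7K+2$ and $N=2^K$, with $K\ge3$. Every deterministic algorithm that accesses the holding costs only by evaluation needs at least $N/4-1$ evaluations in the worst case. This holds for both (CELS) and $(CELS_N)$, even if the costs are known to be piecewise linear with breakpoints at multiples of $1/N$.*

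*(b) If each holding cost is given as a sum of tariffs, (CELS) is NP-hard.*

**Proof.** (a) Take $\mu=1$. Compare $\Psi\equiv0$ with the functions that equal $-1$ at one odd point $j^*$, where $3\le j^*<N/2$, and equal 0 elsewhere. Use the same $\Gamma$ for all of them.

The instance for $j^*$ differs from the instance for $\Psi\equiv0$ only in the values of $h_1$ on the open interval $((j^*-1)/N,(j^*+1)/N)$. Its optimal value is smaller by 1, and both optima are attained on the grid. There are $N/4-1$ such intervals, and they are disjoint. On the instance with $\Psi\equiv0$, the algorithm must evaluate $h_1$ in each of them.

(b) We encode truth assignments by residues, as in Stockmeyer and Meyer (1973). Given a 3-CNF formula with $m$ variables, let $q_1,\dots,q_m$ be the first $m$ primes. An integer $j$ makes variable $i$ true if $q_i$ divides $j$. Choose the least $K$ with $2^K\ge2\prod_iq_i$. Then $K$ is polynomial in $m$, and every assignment is represented by some $j\le N/2$.

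Let $\Psi_C(j)\in\{0,1\}$ indicate that clause $C$ is violated. Put $\Psi=\sum_C\Psi_C$, and let $\mu$ be twice the number of clauses. Each $\Psi_C$ has a period of at most $q_m^3$. Hence $\sum_j(\Psi_C''(j)+2)\rho_j$ is a sum of at most $q_m^3$ tariffs, one for each residue class.

The instance can therefore be written down in polynomial time. Its optimal value determines $\min\Psi$, which is 0 exactly when the formula is satisfiable. $\square$

On the instances in part (a), the Shaw–Wagelmans algorithm uses $O(N\log^2N)$ operations. It is thus optimal there up to logarithmic factors, with no complexity assumption.

### 5.2 Equal Capacities

Two different capacities are necessary for Theorem 3. Consider $(CELS_N)$ for the basic model with $c_t=c$ and convex holding costs. By changing the unit we may assume that $N=1$.

Let $X_t=x_1+\dots+x_t$ and $d_{1t}=d_1+\dots+d_t$. For $t<n$, define the convex function

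$$
H_t(X)=h_t(X-d_{1t})+(p_t-p_{t+1})X\quad\text{for }X\ge d_{1t},
$$

and put $H_t(X)=+\infty$ otherwise. Up to a constant, a plan costs its set-up charges plus $\sum_{t<n}H_t(X_t)$.

Choose an optimal plan that minimizes $\sum_tX_t$. Let $[k,l]$ be a maximal interval of indices on which $X_t$ has a constant residue $\theta\in\{0,\dots,c-1\}$ modulo $c$. If the interval contains 0 or $n$, then $\theta$ is 0 or $D\bmod c$.

Otherwise $0<x_k<c$ and $0<x_{l+1}<c$. Write $X_t=\theta+cv_t$ on the interval, so that the sequence $v$ has steps 0 and 1. Shifting $X_k,\dots,X_l$ by $\pm1$ respects the capacities and creates no new set-up. Therefore $\theta$ is the smallest integer minimizer of the convex function $\vartheta\mapsto\sum_{t=k}^lH_t(\vartheta+cv_t)$. Given $v$, it can be found by bisection.

It remains to list the possible sequences $v$. Fix $k,l,v_k,v_l$, for which there are $O(n^4)$ choices. Among sequences with these ends and with steps 0 and 1, our sequence minimizes

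$$
C_\theta(v)=\sum_{t=k}^lH_t(\theta+cv_t)+\sum_{t=k+1}^lf_t(v_t-v_{t-1}).
$$

We apply the lattice argument of Topkis (1978). The sequences are closed under the componentwise maximum $\vee$ and minimum $\wedge$. For $\theta\le\theta'$, convexity gives

$$
C_\theta(v\vee v')+C_{\theta'}(v\wedge v')\le C_\theta(v)+C_{\theta'}(v').
$$

So whenever the minimum is finite there is a least minimizer $v(\theta)$, and it is componentwise nonincreasing in $\theta$. By the choice of the plan, our sequence is $v(\theta)$.

The minimum is finite on a final segment of $\{0,\dots,c-1\}$. On that segment $v(\theta)$ takes $O(n^2)$ different values, because its components lie in $\{0,\dots,n\}$. Each value can be computed by a shortest path calculation, and bisection locates all changes. This gives a set $\Theta$ of $O(n^6)$ candidate residues. Dynamic programming over $X_t\in\Theta+c\{0,\dots,n\}$ then finds an optimal plan.

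For sums of tariffs, let $N$ be a common denominator of the breakpoints. With the set-ups fixed, (CELS) is a convex piecewise linear flow problem whose demands, bounds and breakpoints all lie on the grid. It therefore has an optimal solution on the grid. We have shown the following.

**Theorem 4** *For the basic model with constant capacity $c$ and convex holding costs, $(CELS_N)$ can be solved with a number of evaluations and arithmetic operations that is polynomial in $n$ and $\log(2cN)$. If the holding costs are sums of tariffs, (CELS) can be solved in polynomial time.*

## 6 Conclusion

Small integer demands and capacities do not make capacitated lot sizing easy when production is divisible and holding costs are nonlinear. For quadratic holding costs the problem can be solved in quasi-polynomial time, and under ETH the exponent has the right order. Under SETH, the linear dependence of the Shaw–Wagelmans algorithm on the unit of measurement is essentially optimal for the same costs. For convex costs given as sums of tariffs, equal capacities admit a polynomial algorithm, while capacities 1 and 2 already make the problem NP-hard.

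These are worst-case results. By Theorem 1, quadratic instances with moderate integer coefficients $a_t$ remain tractable. We have not determined the complexity of the quadratic model when all capacities are bounded by a constant.
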